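# Sharp Simultaneous Inference for a Nonparametric Panel Model with Seasonal and Spatial Variation

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gao, Linton and Peng (2022) state a pointwise normal limit for station-specific seasonal trends in a panel with latent factors, with a variance that does not involve the factors. We show that this limit fails for a solution of their estimation problem. We recover it under undersmoothing with a new estimator, simultaneously over stations, seasons and dates, and prove that undersmoothing is necessary for it to hold uniformly. Our main result gives the minimax simultaneous error, including its exact constant, when there are $o(\log N)$ factors of any strength. A feasible bootstrap band attains it to any prescribed relative accuracy. The constant has a phase transition in the number of stations $N$, and it is free of the factors at the two ends of the sample. With arbitrarily many factors, the same band is within a factor 1.29 of the optimum.

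*Keywords:* Confidence band; Exact minimax constant; Interactive fixed effects; Time trend

*JEL classification:* C14, C23, Q54

## 1 Introduction

Trends in temperature and rainfall differ by place and season, and conclusions are usually drawn from all the estimated curves together. This calls for error bounds that hold at every station, season and date at once. We determine how small such bounds can be.

We work with the model of Gao, Linton & Peng (2022), henceforth GLP:

$$y_{it}=m_{i0}(\tau_t)+\sum_{j=1}^JD_{jt}m_{ij}(\tau_t)+u_{it},\qquad u_{it}=\gamma_i^\top f_t+\varepsilon_{it},\tag{1.1}$$

where $i\in[N]$, $t\in[T]$ and $\tau_t=t/T$. The factor $f_t$ and the loading $\gamma_i$ are unobserved $d_f\times1$ vectors. There are $n$ years and a fixed number $P=J+1$ of seasons, so $T=nP$ and $D_{jt}=\mathbb I(t\equiv j \bmod P)$.

The main theorem of GLP (Theorem 2.1 of the working paper, to which all our references are made) concerns a fixed number of pervasive factors and a bandwidth with $(N\wedge T)h\to\infty$ and $Th^5\to c_*\in[0,\infty)$. It asserts that, for each single $(i,j,\tau)$,

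$$\sqrt{Th}\,\big(\widehat m^{\rm GLP}_{ij}(\tau)-m_{ij}(\tau)+O_P(h^2)\big)\to_DN(0,\Sigma_{ij}(\tau)),\tag{1.2}$$

where $\Sigma_{ij}(\tau)$ depends on the errors through $\varepsilon_{it}$ only. We call this limit *factor-free*. Their Theorem 2.2 adds a pointwise version of the dependent wild bootstrap of Shao (2010).

Three strands of literature are close to our work. The first gives bootstrap bands for trends, either in one series (Friedrich et al. 2020, Bonnerjee et al. 2024) or in high-dimensional and functional series (Chen & Wu 2019, Dette & Wu 2021). Zhang et al. (2026) give simultaneous inference for loadings, factors and common components in a model without trends. These papers establish validity, and do not identify the smallest attainable width. The second strand removes latent factors from estimates of many means by assuming that the means are sparse (Wang et al. 2017, Kotekal & Gao 2023). No sparsity is available in (1.1). The third begins with Korostelev (1993) and Donoho (1994), who found the exact sup-norm minimax constant for one curve in white noise. We use their link with optimal recovery and their device of disjoint bumps with random signs. To our knowledge, no exact constant has been obtained for a growing number of curves with factor-dependent errors.

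We make three contributions. First, we settle when the factor-free limit can be attained, and extend it and the bootstrap from one point to all $(i,j,\tau)$. Second, and mainly, we find the exact minimax simultaneous error, allowing heterogeneous loadings and variances and both serial and spatial correlation. The new step is a least favourable prior that hides one part of the trend in the factors and another in the idiosyncratic errors. Third, we attain this error with a band that requires no knowledge of the factor structure or the long-run variances.

Section 2 presents the estimators and the theory, and Section 3 concludes. Preliminary lemmas and all proofs are in the appendix. The paper contains no numerical study.

We use the following notation. For an integer $k$, $[k]=\{1,\dots,k\}$. The Euclidean or $L^2$ norm is $\|\cdot\|$, the spectral norm is $\|\cdot\|_2$, and the largest absolute row sum is $\|\cdot\|_{\rm row}$. The supremum of the absolute value over all arguments is $\|\cdot\|_\infty$. Limits are taken as $T\to\infty$ with $N=N(T)$, and $\sim$ means that a ratio tends to one. The positive constants $c,C$ may change from line to line. We put $\kappa=\log(NT)$, and call a sequence *negligible* if it is $O_P(T^{-c})$ for some $c>0$.

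## 2 Estimation Method and Theory

We first define two estimators. Section 2.1 gives their distributions, Section 2.2 the bootstrap, and Section 2.3 the optimal band.

Let $D_t=(1,D_{1t},\dots,D_{Jt})^\top$, $X_t=D_t\otimes(1,(\tau_t-\tau)/h)^\top$ and $\mathcal K_t=\mathcal K((\tau_t-\tau)/h)$. For an array $x=(x_{it})$ and $0\le j\le J$, put

$$(W_hx)_{ij}(\tau)=\frac1{Th}\sum_{t=1}^T\mathcal K_t\,\mathscr S_jQ_\tau^{-1}X_t\,x_{it},\qquad Q_\tau=\frac1{Th}\sum_{t=1}^T\mathcal K_tX_tX_t^\top,\tag{2.1}$$

where $\mathscr S_j$ selects entry $2j+1$. The station-by-station local linear estimator is $\widehat m=W_hy$. Its bias is $b=E\widehat m-m$, and its residuals are $\widehat u_{it}=y_{it}-D_t^\top\widehat m_i(\tau_t)$.

**Remark 2.1.** The estimation problem (2.7) of GLP is equivalent to minimising

$$\sum_{i,t}\big\{\mathcal K_t^{1/2}(y_{it}-X_t^\top\beta_i)-\mathbb F_t^\top l_i\big\}^2$$

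over $\beta_i$, $l_i$ and a $T\times d_f$ matrix $\mathbb F$. Let $\mathbb X$ have rows $\mathcal K_t^{1/2}X_t^\top$. This matrix is common to all stations, so the minimum over $(\beta_i,l_i)$ depends only on the column space of $(\mathbb X,\mathbb F)$. There is therefore a minimiser with $\mathbb X^\top\mathbb F=0$, and its trend estimate is exactly $\widehat m$.

With independent standard normal factors and errors, the limiting variance of $\widehat m_{ij}(\tau)$ is $1+\|\gamma_i\|^2$ times that in (1.2). Hence (1.2) is false for this minimiser when $c_*=0$. Here we read the summability conditions of GLP as conditions on autocovariances, as their simulation design requires.

To remove the factors, we use observations from outside the window. Let $\widehat\Pi$ be the orthogonal projector onto the eigenvectors of $\widehat S=(NT)^{-1}\sum_t\widehat u_t\widehat u_t^\top$ whose eigenvalues exceed $1/\kappa$. With matrices acting on the station index, define

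$$\widetilde m=(I-\widehat\Pi)W_hy+\widehat\Pi\,W_{h_0}y,\qquad h_0=T^{-1/5}.\tag{2.2}$$

### 2.1 Asymptotic theory

Our first conditions make no reference to factors.

**Assumption 1.**

1. *The array $m=(m_{ij})$ belongs to the class $\mathcal M$ of arrays of twice continuously differentiable functions on $[0,1]$ with $|m_{ij}|\le L_0$ and $|m_{ij}''|\le L$, where $L_0,L>0$ are fixed.*
2. *$\mathcal K$ is a symmetric probability density, Lipschitz on $\mathbb R$ and zero outside $[-1,1]$. Also, $\kappa=T^{o(1)}$.*
3. *(a) $Eu_{it}=0$, $Eu_{it}^4\le C$, and ${\rm Var}(\sum_tv_tu_{it})\ge c\sum_tv_t^2$ for all real $v_t$.*

   *(b) There are independent random elements $e_t$ such that $E\big(u_{it}-E[u_{it}\mid e_{t-k},\dots,e_t]\big)^2\le Ce^{-ck}$ for all $i,t,k$.*

   *(c) $T\max_t\Pr(\max_i|u_{it}|>B)\to0$ for a sequence $B\ge1$.*

Cross-sectional dependence is unrestricted. One may take $B=(NT)^{1/s}\log T$ under bounded $s$th moments, and $B=C\kappa$ under exponential tails. GLP assume a central limit theorem directly. Our conditions on tails and serial dependence are primitive, and are not implied by theirs. All limits below hold uniformly over $m\in\mathcal M$.

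For a vector series $x_t$, define its *annual contrasts* $\bar x_k=(\bar x_{0k}^\top,\dots,\bar x_{Jk}^\top)^\top$ by

$$\bar x_{0k}=x_{kP},\qquad \bar x_{jk}=x_{(k-1)P+j}-x_{kP}\quad(j\in[J]).$$

This is a fixed invertible transformation of the observations in year $k$. We identify the pairs $a=(i,j)$ with $[p]$, where $p=NP$. Since first derivatives are bounded on $\mathcal M$,

$$E\bar y_{ak}=m_a(k/n)+O(1/n).\tag{2.3}$$

**Assumption 2.**

1. *$N\ge T^c$. The matrix $\Gamma=(\gamma_1,\dots,\gamma_N)^\top$ is nonrandom, with $\|\gamma_i\|\le C$. The number $d_f$ may depend on $T$.*
2. *$\{f_t\}$ and $\{\varepsilon_t\}$ are independent. For $x=f$ and $x=\varepsilon$, the series $\{\bar x_k\}$ is centred and covariance stationary, $\sum_k(1+|k|)\|E\bar x_0\bar x_k^\top\|_2\le C$, and all eigenvalues of its spectral density are at least $c$.*

The bound on $N$ is implied by the bandwidth conditions of GLP. Variances may change with the season. With $d_f=N$, the common component may have any spatial correlation matrix.

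For random fields $X,Y$ indexed by $(i,j,\tau)$, let

$$\rho(X,Y)=\sup_{g_1,g_2}\big|\Pr(g_1\le X\le g_2)-\Pr(g_1\le Y\le g_2)\big|,$$

where $g_1,g_2$ are arbitrary extended-real functions and the inequalities hold at every index. For $x=u$ or $\varepsilon$, let $G^x$ be the centred Gaussian field with the covariance of $\sqrt{Th}\,W_hx$, and let $\Sigma^x_{ij}(\tau)$ be its variance. The variance in (1.2) is the limit of $\Sigma^\varepsilon_{ij}(\tau)$.

**Theorem 2.1.** *Let Assumption 1 hold, and let $h$ and $B^2/(Th)$ be negligible.*

1. *We have $\rho\big(\sqrt{Th}(\widehat m-m-b),G^u\big)\to0$ and $\|b\|_\infty\le Ch^2$.*
2. *Suppose also that Assumption 2 holds, $\Gamma^\top\Gamma/N\succeq cI$ and $Th^5\to0$. Then, for all $i,j$ and $\tau\in[0,1]$,*
$$\sqrt{Th/\Sigma^\varepsilon_{ij}(\tau)}\,\big(\widetilde m_{ij}(\tau)-m_{ij}(\tau)\big)\to_DN(0,1).$$
*If $Th^5\kappa^{10}\to0$, then $\rho\big(\sqrt{Th}(\widetilde m-m),G^\varepsilon\big)\to0$.*
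3. *Suppose instead that Assumption 2 holds, $f$ and $\varepsilon$ are Gaussian, and $Th^5\to c_*\in(0,\infty)$. Fix $i,j$ and $\tau\in(0,1)$. If an estimator $\check m$ satisfies $\sqrt{Th}(\check m-m_{ij}(\tau)-b_{ij}(\tau))\to_DN(0,v)$ along every sequence of trends in $\mathcal M$, then $v\ge\limsup\Sigma^u_{ij}(\tau)$.*

Part 1 adapts known Gaussian approximation arguments to the seasonal design, and we claim no new method for it. Since $\Sigma^u_{ij}\ge\Sigma^\varepsilon_{ij}+c\|\gamma_i\|^2$, parts 2 and 3 give a dichotomy. At a station exposed to pervasive factors, the factor-free limit with local linear centring is uniformly attainable if and only if $c_*=0$. Undersmoothing slows the rate of convergence, however. Section 2.3 therefore measures the cost of the factors without fixing a bandwidth.

### 2.2 Bootstrap Inference

Let $\varpi$ be a symmetric, Lipschitz, positive definite function that vanishes outside $[-1,1]$ and has $\varpi(0)=1$. The Bartlett kernel is an example. Fix an integer block length $\ell$ and proceed as follows.

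(i). Independently of the data, draw a centred Gaussian vector $\xi$ with $E\xi_t\xi_s=\varpi((t-s)/\ell)$.

(ii). With $\widehat u\xi=(\widehat u_{it}\xi_t)$, compute $\widehat G^*=\sqrt{Th}\,W_h(\widehat u\xi)$ and $\widetilde G^*=(I-\widehat\Pi)\widehat G^*$.

We write $\rho^*$ for $\rho$ when the law of the first argument is taken over $\xi$ alone.

**Theorem 2.2.** *Let Assumption 1 hold, and let $1/\ell$, $\ell h^4$ and $\ell^2B^2/(Th)$ be negligible. Then $\rho^*(\widehat G^*,G^u)\to_P0$. Under the conditions of Theorem 2.1.2, also $\rho^*(\widetilde G^*,G^\varepsilon)\to_P0$.*

### 2.3 Selection of the Kernel and the Bandwidth

For $\mathbb D=\mathbb R$ or $[0,\infty)$, define the optimal recovery constant

$$A_{\mathbb D}=\sup\Big\{\phi(0):\ \phi\in C^2(\mathbb D)\text{ has compact support},\ |\phi''|\le1,\ \int_{\mathbb D}\phi^2\le1\Big\}.$$

Write $A=A_{\mathbb R}$ and $A_+=A_{[0,\infty)}$. The worst-case bias of a kernel $K$ is

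$$\beta(K)=\sup\Big\{\Big|\int K\phi-\phi(0)\Big|:\phi\in C^2(\mathbb R),\ |\phi''|\le1\Big\}.$$

Fix a level $\alpha\in(0,1)$ and a tolerance $\delta>0$. By Lemma A.3, each $\mathbb D$ has a smooth kernel, supported in $\mathbb D\cap[-c_\delta,c_\delta]$ for some $c_\delta$, such that

$$\beta(K)+\|K\|\le(1+\delta)A_{\mathbb D}.\tag{2.4}$$

The band is built in three steps.

(i). Let $\mathcal H=\{(1+\delta)^k(\kappa/n)^{1/5}:k\in\mathbb Z,\ |k|\le\delta^{-2}\}$ and $\tau_*=c_\delta\max\mathcal H$. Use the two-sided kernel on the zone $[\tau_*,1-\tau_*]$, the one-sided kernel on $[0,\tau_*]$, and its reflection on $[1-\tau_*,1]$.

(ii). For each zone and each $h\in\mathcal H$, put

$$(W_h^Kx)_a(\tau)=\frac1{nh}\sum_{k=1}^nK\Big(\frac{k/n-\tau}h\Big)\bar x_{ak}.$$

Let $\widehat q$ be the bootstrap quantile, of order $1-\alpha/(3|\mathcal H|)$, of the supremum of $|W_h^K(\widehat u\xi)|$ over all $a$ and all $\tau$ in the zone. The residuals are those of (2.1) with bandwidth $h_0$.

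(iii). Form the band $W_h^Ky\pm\{L\beta(K)h^2+\widehat q+n^{-1/2}\}$. In each zone, keep the narrowest of these bands.

Adding the worst-case bias is a familiar construction (see Armstrong & Kolesár 2020). The need for a known bound such as $L$ goes back to Low (1997).

We now describe the optimal width. The long-run covariance matrix of $\{\bar u_k\}$ is

$$\Omega=\Lambda\Lambda^\top+\Psi,$$

where $\Psi$ is that of $\{\bar\varepsilon_k\}$, and $\Lambda\Lambda^\top$ is that of the common component. The matrix $\Lambda$ has $d=Pd_f$ columns. Put $\lambda_a^2=(\Lambda\Lambda^\top)_{aa}$ and $\sigma_a^2=\Psi_{aa}$. For independent $Z_k\sim N(0,\Omega)$, let

$$R(M)=E\max_{k\le M}\|Z_k\|_\infty.$$

With $M_T=\lceil T^{1/5}\rceil$, define

$$r=AL^{1/5}\Big(\frac{R(M_T)^2}n\Big)^{2/5},\qquad r_+=A_+L^{1/5}\Big(\frac{R(1)^2}n\Big)^{2/5}.\tag{2.5}$$

Finally, call $(S,s,z)$ *feasible* if $S\subseteq[p]$ is nonempty, $s,z\ge0$, and

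$$s^2\le2\log M,\qquad s^2+z^2\le2\log(M|S|).$$

Set

$$R_0(M)=\max_{(S,s,z)\text{ feasible}}\ \min_{a\in S}\,(\lambda_as+\sigma_az).\tag{2.6}$$

**Theorem 2.3.** *Let Assumptions 1 and 2 hold.*

1. *Let $1/\ell$ and $\ell BT^{-2/5}$ be negligible, and let $\delta$ be small enough. With probability at least $1-\alpha-o(1)$, the band covers $m_{ij}(\tau)$ for all $i$, $j$ and $\tau\in[0,1]$. With probability tending to one, its half-width is at most $(1+4\delta)r$ in the middle zone and $(1+4\delta)r_+$ in the end zones.*
2. *Let $f$ and $\varepsilon$ be Gaussian, and let $d_f=o(\log N)$. Then $R(M)\sim R_0(M)$ for $M=1$ and $M=M_T$. For every $\delta\in(0,1)$ and every fixed interval $\mathcal I\subseteq[0,1]$ of positive length,*
$$\sup_{\check m}\inf_{m\in\mathcal M}\Pr\Big(\max_{i,j}\sup_{\tau\in\mathcal I}|\check m_{ij}(\tau)-m_{ij}(\tau)|\le(1-\delta)r\Big)\to0.\tag{2.7}$$
*The supremum is over all estimators, including those that know $\Gamma$ and the law of the errors. The same holds for $\mathcal I=\{0\}$ or $\{1\}$, with $r_+$ in place of $r$.*
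3. *Let $f$ and $\varepsilon$ be Gaussian, and let $d_f$ be arbitrary. Then the lower bounds of part 2 hold with $r$ and $r_+$ multiplied by $2^{4/5}/\sqrt5>0.778$.*

Thus $r$ is the exact minimax simultaneous error on interior intervals, and $\max(r,r_+)$ is that on $[0,1]$. Applying (2.7) to the midpoint of a band shows that no band with uniform coverage can have a uniformly smaller half-width. By (2.6), neither the directions of the loadings nor the correlations among idiosyncratic errors affect the constant.

### 2.4 Further Discussions

Formula (2.6) has a simple reading. There are about $M_T$ independent time windows. All stations share the factor noise in a window, so it has only $M_T$ chances to be large. The idiosyncratic noise has about $NM_T$ chances. For equal $\lambda_a$ and equal $\sigma_a$, (2.6) is the ground state energy of the two-level generalised random energy model of Derrida (1985).

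Let $r^0$ and $r_+^0$ be the values of (2.5) when $\Gamma=0$. They are the minimax errors of an observer who sees the common component.

**Corollary 2.1.** *Under the conditions of Theorem 2.3.2, $r_+\sim r_+^0$. Suppose further that $\lambda_a\le\lambda$ and $\sigma_a\le\sigma$ for constants $\lambda,\sigma>0$, with equality in both for at least $cN$ indices. With $\nu=5\log N/\log T$,*

$$\frac r{r^0}\sim\begin{cases}(1+\lambda^2/\sigma^2)^{2/5},&\nu\le\sigma^2/\lambda^2,\\[2pt] \big\{(\lambda/\sigma+\sqrt\nu)^2/(1+\nu)\big\}^{2/5},&\nu>\sigma^2/\lambda^2.\end{cases}$$

*In particular, $r\sim r^0$ if and only if $\log N/\log T\to\infty$.*

Up to $N=T^{\sigma^2/(5\lambda^2)}$, the factors cost as much as independent noise of the same variance. Beyond that threshold their relative cost falls. For a map of all trends at the last date, they cost nothing to first order.

## 3 Conclusion

We have replaced the pointwise limit of GLP by a simultaneous theory, identified when its factor-free form can hold, and found the exact minimax simultaneous error together with a band that attains it. The lower bounds are for Gaussian errors. When $d_f$ is of order $\log N$ or larger, we determine the constant only up to the factor $\sqrt5/2^{4/5}<1.29$.

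# Appendix

Appendix A.1 states the lemmas, and Appendix A.2 gives the proofs. We freely use Gaussian concentration and the inequalities of Bernstein, Hoeffding and Anderson. A negligible sequence remains negligible after multiplication by a power of $\kappa$. Under Assumption 2, we have $\kappa\le C\log N$ and $\lambda_a\le C$. Moreover, $\Psi$ and the covariance matrices of $(\varepsilon_1,\dots,\varepsilon_T)$ and $(f_1,\dots,f_T)$ have all eigenvalues in $[c,C]$.

## A.1 Preliminary Lemmas

**Lemma A.1.** *In parts 1–3, $G$ is a centred Gaussian vector in $\mathbb R^{p'}$, $p'\ge3$, with variances in $[c,C]$.*

1. *Let $X$ be a sum of $k$ independent centred vectors with entries bounded by $\eta$. If $X$ and $G$ have the same covariance, then $\rho(X,G)\le C\{\eta^2\log^7(p'k)\}^{1/6}$.*
2. *If $G'$ is centred Gaussian and its covariances are within $\eta$ of those of $G$, then $\rho(G',G)\le C\eta^{1/3}\log^{2/3}p'$.*
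3. *Moving each face of a rectangle by at most $\eta$ changes its probability under $G$ by at most $C\eta\sqrt{\log p'}$.*
4. *For each $\delta>0$ there is $k_\delta$ with the following property. The index set of any symmetric matrix $H$ with zero diagonal can be split into $k_\delta$ parts whose principal submatrices have spectral norm at most $\delta\|H\|_2$.*

Call an operator $(Vx)_{ij}(\tau)=\sum_tv_{jt}(\tau)x_{it}$, with $\tau$ in a closed subinterval of $[0,1]$, *regular* if

$$|v_{jt}(\tau)|\le\frac{C\,\mathbb I(|\tau_t-\tau|\le Ch)}{\sqrt{Th}},\qquad\sum_tv_{jt}(\tau)^2\ge c,\qquad|v_{jt}(\tau)-v_{jt}(\tau')|\le\frac{C|\tau-\tau'|}{h\sqrt{Th}}.$$

**Lemma A.2.** *Let $\kappa=T^{o(1)}$, let $x$ satisfy Assumption 1.3, let $V$ be regular, and let $B^2/(Th)$ be negligible. Let $G$ be the centred Gaussian field with the covariance of $Vx$. Let $\Delta$ be any continuous random field with $\|\Delta\|_\infty=o_P(\kappa^{-1/2})$, and let $\widehat x$ be a function of the data.*

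1. *We have $\rho(Vx+\Delta,G)\to0$, and both $\|G\|_\infty$ and $\|Vx\|_\infty$ are $O_P(\sqrt\kappa)$.*
2. *If $1/\ell$, $\ell^2B^2/(Th)$ and $\sqrt\ell\,\|\widehat x-x\|_\infty$ are negligible, then $\rho^*(V(\widehat x\xi)+\Delta,G)\to_P0$.*
3. *If $\|\widehat x-x\|_\infty$ is negligible, so is $\max_{i,k}|T^{-1}\sum_t(\widehat x_{it}\widehat x_{kt}-Ex_{it}x_{kt})|$.*

**Lemma A.3.** *$A_{\mathbb D}$ is finite. For each $\delta>0$, some $K\in C^\infty(\mathbb R)$ with compact support in $\mathbb D$ satisfies (2.4).*

**Lemma A.4.** *Let Assumption 2 hold with Gaussian errors, and let $h\to0$ and $nh\to\infty$. Fix a compactly supported $\phi\in C^2(\mathbb D)$ with $\int_{\mathbb D}\phi^2=1$, and put*

$$\phi_k(\tau)=(nh)^{-1/2}\phi\big((\tau-\tau^{(k)})/h\big),\qquad k\in[M].$$

*If $\mathbb D=\mathbb R$, let the supports be disjoint and contained in $[0,1]$. If $\mathbb D=[0,\infty)$, take one bump at $0$, or its reflection at $1$. Then there is $\eta\to0$ such that, for $\theta_k\in\mathbb R^p$, the panel with trends $m^\theta=\sum_k\theta_k\phi_k$ can be simulated without knowledge of $\theta$ from*

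$$Y_k=\theta_k+(1-\eta)Z_k,\qquad k\in[M].\tag{A.1}$$

**Lemma A.5.** *Let Assumption 2 hold, and let $1\le M\le M'\le T$.*

1. *$R(M)$ and $R_0(M)$ lie in $[c\sqrt\kappa,C\sqrt\kappa]$.*
2. *For fixed $\delta>0$ and large $T$, $M\Pr\big(\|Z_1\|_\infty>(1+\delta)R(M)\big)\le2e^{-c\delta^2\kappa}$.*
3. *If $\log(M'/M)=o(\kappa)$, then $R(M')\sim R(M)$.*
4. *If $d=o(\kappa)$, then $R(M)\le(1+o(1))R_0(M)$.*

**Lemma A.6.** *Let Assumption 2 hold, let $d=o(\kappa)$, and let either $M=1$ or $T^c\le M\le T$. Fix $\delta\in(0,1/3)$. In the experiment (A.1) with $\eta\to0$, there is a prior on $\theta$ under which*

$$\Pr\big(\|\theta\|_\infty\le R_0(M)\big)\to1,\qquad\sup_{\widehat\theta}\Pr\big(\|\widehat\theta-\theta\|_\infty\le(1-3\delta)R_0(M)\big)\to0.$$

*The supremum includes randomised estimators.*

## A.2 Proofs

**Proof of Lemma A.1:**

Parts 1–3 are in Chernozhukov et al. (2017). Part 1 is their Proposition 2.1 with $B_n=C\sqrt k\,\eta$. Part 2 is the Gaussian comparison in the proof of their Theorem 4.1 (see their Remark 4.1). Part 3 is Nazarov's inequality, their Lemma A.1, applied to $(G,-G)$. Part 4 is the paving theorem of Marcus et al. (2015). ■

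**Proof of Lemma A.2:**

*Step 1: a bounded, finitely dependent array.* For $s<t$, the variable $E[x_{it}\mid e_{s+1},\dots,e_t]$ is independent of $x_{ks}$. Hence $|Ex_{it}x_{ks}|\le Ce^{-c|t-s|}$.

Let $\psi$ clip its argument to $[-B,B]$, let $q=\lceil C_1\kappa\rceil$, and put

$$x^\circ_{it}=E[\psi(x_{it})\mid e_{t-q},\dots,e_t]-E\psi(x_{it}).$$

This array is centred, bounded by $2B$, and $q$-dependent in $t$. Because $\psi$ is a contraction, the conditioning changes $\psi(x_{it})$ by at most $(NT)^{-2}$ in $L^2$ when $C_1$ is large. With probability tending to one, no entry is clipped. Since $\Pr(|x_{it}|>B)\le1/T$ for large $T$, Hölder's inequality gives $|E\psi(x_{it})|\le CT^{-3/4}$ and $E(x_{it}-\psi(x_{it}))^2\le CT^{-1/2}$. Therefore

$$\|x-x^\circ\|_\infty=O_P(T^{-3/4}),\qquad\max_{i,k,t}\sum_s|Ex_{it}x_{ks}-Ex^\circ_{it}x^\circ_{ks}|\le CqT^{-1/4}.\tag{A.2}$$

In particular, $\|V(x-x^\circ)\|_\infty$ is negligible, and ${\rm Var}(\sum_tv_tx^\circ_{it})\le C\sum_tv_t^2$ for all real $v_t$.

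*Step 2: a grid.* Rounding $\tau$ to a grid of mesh $T^{-3}$ changes $Vx'$ by at most $CT^{-2}\|x'\|_\infty$, for any array $x'$. This is negligible for all arrays used here, including a Gaussian array with the covariance of $x$, which represents $G$. The rounded field $G^\pi$ is determined by at most $CNT^3$ coordinates, with variances in $[c,C]$. Thus $\|G\|_\infty=O_P(\sqrt\kappa)$.

Every event $\{g_1\le G^\pi\le g_2\}$ is a rectangle in these coordinates. By Lemma A.1.3, the relation $\rho(X,G^\pi)\to0$ is preserved when $X$ is perturbed uniformly by $o_P(\kappa^{-1/2})$. The same holds for $\rho^*$, by Markov's inequality. We may therefore work on the grid and discard $\Delta$ and all negligible terms.

*Step 3: part 1.* Choose $q_1=\lceil T^{c_1}\rceil$, with $c_1>0$ so small that $q_1^2B^2/(Th)$ is negligible. Divide time into alternating long blocks of length $q_1$ and short blocks of length $q$.

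In each coordinate of $Vx^\circ$, the short blocks give independent terms bounded by $CqB/\sqrt{Th}$, with total variance at most $Cq/q_1$. Bernstein's inequality and a union bound show that their sum is uniformly negligible.

The long blocks give independent vectors with entries bounded by $Cq_1B/\sqrt{Th}$. By (A.2), the covariances of their sum are within $C\sqrt{q/q_1}+CqT^{-1/4}$ of those of $G$. Parts 1 and 2 of Lemma A.1 now give the approximation, and the bound on $\|Vx\|_\infty$ follows.

*Step 4: part 2.* The covariance matrix of $\xi$ has spectral norm at most $C\ell$. Each coordinate of $V((\widehat x-x^\circ)\xi)$ is thus conditionally Gaussian with variance at most $C\ell\|\widehat x-x^\circ\|_\infty^2$, so this field is negligible.

The conditional covariance of two coordinates of $V(x^\circ\xi)$ has the form $\sum_tU_t$, where

$$U_t=v_tx^\circ_{it}\sum_s\varpi\Big(\frac{t-s}\ell\Big)v_s'x^\circ_{ks}.$$

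By (A.2) and the Lipschitz property of $\varpi$, its mean is within $C/\ell+CqT^{-1/4}$ of the corresponding covariance of $G$. The $U_t$ vanish outside an interval of length $CTh$, and

$$|U_t|\le\frac{C\ell B^2}{Th},\qquad EU_t^2\le\frac{C\ell B^2}{(Th)^2}.$$

They are independent within each residue class modulo $2\ell+q+1\le4\ell$. Applying Bernstein's inequality in each class gives, uniformly over pairs of coordinates,

$$\Big|\sum_t(U_t-EU_t)\Big|=O_P\Big(\sqrt{\frac{\ell^2B^2\kappa}{Th}}+\frac{\ell^2B^2\kappa}{Th}\Big).$$

This is negligible, and Lemma A.1.2 proves part 2.

*Step 5: part 3.* Apply the same argument to $U_t=x^\circ_{it}x^\circ_{kt}/T$, with $q+1$ residue classes. The deviation is $O_P(q\sqrt{B^2\kappa/T}+qB^2\kappa/T)$. By (A.2) and the Cauchy–Schwarz inequality, we may replace $x^\circ$ by $\widehat x$ in the sample moments and by $x$ in their expectations. ■

**Proof of Lemma A.3:**

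This is the duality of optimal recovery (see Donoho 1994), which we prove in the form needed. For $k\ge1$, let $\mathbb D_k=\mathbb D\cap[-k,k]$. Suppose $\phi\in C^2(\mathbb D_k)$ has $|\phi''|\le1$ and $\|\phi\|\le1$. Comparison with a tangent line on each unit interval gives $|\phi|+|\phi'|\le C$. In particular, $A_{\mathbb D}<\infty$.

Let $\chi$ be smooth and supported in $(-1,1)$, with $0\le\chi\le1=\chi(0)$. The second derivative of $\chi(\cdot/k)\phi$ is bounded by $1+C/k$. By homogeneity, every $\phi\in C^2(\mathbb D_k)$ satisfies

$$|\phi(0)|\le(1+C/k)A_{\mathbb D}\max(\|\phi\|,\|\phi''\|_\infty).$$

The Hahn–Banach theorem, applied to the pairs $(\phi,\phi'')$, gives $K_0\in L^2(\mathbb D_k)$ and a signed measure $\mu$ with

$$\phi(0)=\int K_0\phi+\int\phi''\,d\mu,\qquad\|K_0\|+|\mu|(\mathbb D_k)\le(1+C/k)A_{\mathbb D}.$$

Approximate $K_0$ in $L^2$ by a smooth $K$ supported inside $\mathbb D_k$ and having the same integrals against $1$ and the identity function. Subtracting the tangent to $\phi$ at zero shows that $\beta(K)\le|\mu|(\mathbb D_k)+C_k\|K-K_0\|$. Choose $k$ large, and then $K$ close to $K_0$. ■

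**Proof of Lemma A.4:**

Let $H$ be the linear map from $\theta$ to the mean of $(\bar y_1,\dots,\bar y_n)$. It suffices to prove

$${\rm Cov}(HZ)\preceq(1+o(1))\,{\rm Cov}(\bar u_1,\dots,\bar u_n).\tag{A.3}$$

Indeed, for suitable $\eta\to0$, adding independent centred Gaussian noise to $HY$ then reproduces the law of the data.

The map $H$ acts in the same way at every station, so it commutes with multiplication by $\Gamma$. It is therefore enough to prove (A.3) separately for $f$ and $\varepsilon$. The two proofs are identical. We treat $\varepsilon$, so that $Z_k\sim N(0,\Psi)$ for the rest of this proof.

Let $U_{tk}=\phi_k(t/n)$ for $t\in[n]$, and $U_{tk}=0$ for other integers $t$. Let $\nabla$ denote differencing in $t$. Then

$$\|U\|_2\le1+o(1),\qquad\|\nabla U\|_2\le C(nh)^{-1/2},\qquad\|H-U\otimes I\|_2\le C(nh)^{-1}.$$

The first bound follows from disjointness and Riemann sums. For the others, a bump changes by $O((nh)^{-3/2})$ within a year, it meets $O(nh)$ years, and each year meets at most two bumps. A boundary bump also contributes one jump of size $O((nh)^{-1/2})$ to $\nabla U$.

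Take a test array $v=(v_1,\dots,v_n)$, extended by zero to $\mathbb Z$. Write $v=v'+v''$, where $v'$ contains the Fourier frequencies with $|\vartheta|\le\vartheta_0=(nh)^{-1/4}$. Then $v''=\nabla^\top v'''$ for an array with $\|v'''\|\le C\|v\|/\vartheta_0$. The three bounds give

$${\rm Var}\langle v,HZ\rangle\le\sum_tv_t'^\top\Psi v_t'+o(1)\|v\|^2.$$

Normalise the spectral density of $\bar\varepsilon$ to equal $\Psi$ at zero. It is positive semidefinite, and within $C|\vartheta|$ of $\Psi$ in spectral norm. Hence

$${\rm Var}\langle v,\bar\varepsilon\rangle\ge\sum_tv_t'^\top\Psi v_t'-C\vartheta_0\|v\|^2.$$

Since also ${\rm Var}\langle v,\bar\varepsilon\rangle\ge c\|v\|^2$, (A.3) follows. ■

**Proof of Lemma A.5:**

(1). The upper bounds follow from $\Omega_{aa}\le C$. For the lower bounds, use $\Omega\succeq cI$ in the case of $R$, and the triple $([p],0,\sqrt{2\log p})$ in the case of $R_0$.

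(2). Let $\pi$ be the probability in the statement. By independence and Gaussian concentration,

$$\tfrac12\min(1,M\pi)\le1-(1-\pi)^M\le e^{-c\delta^2\kappa}.$$

(3). By part 2 and a union bound, $\max_{k\le M'}\|Z_k\|_\infty\le(1+\delta)R(M)$ with probability tending to one. This maximum equals $R(M')+O_P(1)$, and $R(M')\ge R(M)$.

(4). Write $Z_k=\Lambda g_k+\zeta_k$, with independent $g_k\sim N(0,I_d)$ and $\zeta_k\sim N(0,\Psi)$. Put $X_k=(\|g_k\|-\sqrt d)_+$ and $X_{ka}=|\zeta_{ka}|/\sigma_a$. By Gaussian concentration, $X_k^2$ is stochastically dominated by $\chi^2_2$. Hence $X_k^2+X_{ka}^2$ is dominated by $\chi^2_3$.

Partition $[p]$ into a bounded number of classes on each of which $\lambda_a$ and $\sigma_a$ vary by at most $\delta$. A union bound shows that, with probability tending to one, for every class $S$, every $a\in S$ and every $k\le M$,

$$X_k^2\le2\log M+\delta^2\kappa,\qquad X_k^2+X_{ka}^2\le2\log(M|S|)+\delta^2\kappa.$$

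On this event, the triple $\big(S,(X_k-\delta\sqrt\kappa)_+,(X_{ka}-\delta\sqrt\kappa)_+\big)$ is feasible. Consequently,

$$|Z_{ka}|\le\lambda_a(\sqrt d+X_k)+\sigma_aX_{ka}\le R_0(M)+C\sqrt d+C\delta\sqrt\kappa.$$

Concentration and part 1 finish the proof, because $\delta$ is arbitrary. ■

**Proof of Lemma A.6:**

Write $R_0=R_0(M)$, and let $(S_0,s,z)$ attain (2.6). By Lemma A.5.1, $\log(M|S_0|)\ge c\kappa$. Since $(\{a\},s,0)$ is feasible,

$$\lambda_as\le R_0\quad\text{for every }a\in[p].\tag{A.4}$$

Call $a$ and $a'$ *neighbours* if $|\Psi_{aa'}|>\kappa^{-2}$. For large $T$, every index is its own neighbour. Each has at most $C\kappa^4$ neighbours, because $\sum_a\Psi_{a'a}^2\le C$.

*Step 1: selecting coordinates.* We find a nonempty $S\subseteq S_0$, with $|S|\ge e^{-o(\kappa)}|S_0|$, that has the following properties.

(a) There is a unit vector $v$ with $(\Lambda v)_a\ge(1-\delta)\lambda_a$ for all $a\in S$. If $d=0$, read $\Lambda v=0$.

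(b) Every neighbour $a'$ of an element of $S$ satisfies $\lambda_{a'}s+\sigma_{a'}z\le(1+\delta)R_0$.

(c) No index has two neighbours in $S$.

(d) The matrix $(\Psi_{aa'}/(\sigma_a\sigma_{a'}))_{a,a'\in S}$ has spectral norm at most $1+\delta$.

(e) For every $a'\in[p]$, the sum of $\Psi_{a'a}^2$ over its non-neighbours $a\in S$ is at most $C\kappa^{-2}$.

Each property passes to subsets, so we impose them in turn.

For (a), cover the unit sphere by $(3/\delta)^d=e^{o(\kappa)}$ balls of radius $\delta$ centred on it. Keep the ball containing the most normalised rows of $\Lambda$ indexed by $S_0$. Zero rows may be assigned to any ball.

For (b), let $S^\dagger$ be the set of indices in $[p]$ that violate the inequality. If it is nonempty, the triple $(S^\dagger,s/(1+\delta),z/(1+\delta))$ has value greater than $R_0$, so it is not feasible. Thus

$$\log(M|S^\dagger|)<\frac{s^2+z^2}{2(1+\delta)^2}\le\frac{\log(M|S_0|)}{(1+\delta)^2},$$

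which gives $|S^\dagger|\le e^{-c\delta\kappa}|S_0|$. Deleting all neighbours of $S^\dagger$ therefore removes at most half of the current set.

A greedy selection gives (c) and retains a fraction at least $c\kappa^{-8}$. Lemma A.1.4, applied to the correlation matrix minus the identity, gives (d) and retains a fixed fraction.

For (e), let $S'$ be the current set. If $|S'|\le8\kappa^2$, the property already holds. Otherwise, keep each element independently with probability $\kappa^{-2}$. The sum $V_{a'}$ in (e) has terms at most $\kappa^{-4}$, so $E\exp(\kappa^4V_{a'})\le\exp(C\kappa^2)$. Hence

$$\Pr\big(\max_{a'}V_{a'}>(C+1)\kappa^{-2}\big)\le pe^{-\kappa^2}\to0.$$

By Chebyshev's inequality, at least $\kappa^{-2}|S'|/2$ elements are kept with probability at least $1/2$. Some outcome has both properties.

*Step 2: the prior.* Take independent uniform signs $\omega_{k0}$ and $\omega_{ka}$, for $k\in[M]$ and $a\in S$. With $\Psi_{\cdot a}$ denoting column $a$ of $\Psi$, set

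$$\theta_k=(1-\delta)\Big\{s\,\omega_{k0}\Lambda v+z\sum_{a\in S}\omega_{ka}\Psi_{\cdot a}/\sigma_a\Big\}.$$

In any coordinate, the terms from non-neighbours have squared coefficients summing to at most $C/\kappa$, by (e). By Hoeffding's inequality, with probability tending to one their contribution is at most $C$ in all $Mp$ coordinates. Call this event $\mathcal G$.

We have $|\Psi_{a'a}|/\sigma_a\le\sigma_{a'}$. Use (b) and (c) for coordinates with a neighbour in $S$, and (A.4) for the others. On $\mathcal G$, this gives

$$\|\theta\|_\infty\le(1-\delta)(1+\delta)R_0+C\le R_0.$$

If $a\in S$, its only neighbour in $S$ is itself. So, whenever $\omega_{ka}=\omega_{k0}$ or $s=0$, property (a) gives on $\mathcal G$

$$\omega_{ka}\theta_{ka}\ge(1-\delta)^2R_0-C>(1-3\delta)R_0.$$

On $\mathcal G$, an estimator with error at most $(1-3\delta)R_0$ must therefore satisfy

$${\rm sign}\,\widehat\theta_{ka}=\omega_{ka}\quad\text{for all }k\in[M],\ a\in S\text{ such that }\omega_{ka}=\omega_{k0}\text{ or }s=0.\tag{A.5}$$

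*Step 3: reduction to independent observations.* Let $H$ have the columns $\Lambda v$ and $\Psi_{\cdot a}/\sigma_a$, $a\in S$. By (d), the matrix with columns $\Psi^{-1/2}\Psi_{\cdot a}/\sigma_a$ has squared spectral norm at most $1+\delta$. Hence

$$HH^\top\preceq\Lambda\Lambda^\top+(1+\delta)\Psi\preceq(1+\delta)\Omega.$$

Consider observations

$$X_{k0}=\sqrt{1-\delta}\,s\,\omega_{k0}+N(0,1),\qquad X_{ka}=\sqrt{1-\delta}\,z\,\omega_{ka}+N(0,1),$$

with independent noises. Given the signs, $\sqrt{1-\delta}\,HX_k$ is Gaussian with mean $\theta_k$ and covariance at most $(1-\delta^2)\Omega\preceq(1-\eta)^2\Omega$. Thus $Y$ can be simulated from $X$. It suffices to show that (A.5) has probability tending to zero, uniformly over randomised functions of $X$.

*Step 4: some sign is missed.* Call an observation *ambiguous* if its absolute value is at most $\kappa^{-1/2}$. Given $X$, the signs are independent. Since $s,z\le C\sqrt\kappa$, the sign behind an ambiguous observation takes each value with posterior probability at least some $c_1>0$. The probabilities that $X_{k0}$ and $X_{ka}$ are ambiguous are at least

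$$\pi_0=c\kappa^{-1/2}e^{-(1-\delta)s^2/2},\qquad\pi_1=c\kappa^{-1/2}e^{-(1-\delta)z^2/2}.$$

If $M=1$, then $s=0$ and $|S|\pi_1\ge e^{-o(\kappa)}|S_0|^\delta\to\infty$. The number $n_1$ of ambiguous $X_{1a}$ diverges in probability, and (A.5) has probability at most $E(1-c_1)^{n_1}\to0$.

If $M\ge T^c$, call $k$ ambiguous when $X_{k0}$ and at least one $X_{ka}$ are ambiguous. These events are independent over $k$, and each has probability at least $\frac12\pi_0\min(1,|S|\pi_1)$. The two feasibility constraints give, respectively,

$$M\pi_0\ge e^{-o(\kappa)}M^\delta\to\infty,\qquad M|S|\pi_0\pi_1\ge e^{-o(\kappa)}(M|S_0|)^\delta\to\infty.$$

So the number $n_2$ of ambiguous $k$ diverges in probability. For each such $k$, pick the first ambiguous $a$. With posterior probability at least $c_1^2$, the signs $\omega_{k0}$ and $\omega_{ka}$ agree with each other and differ from ${\rm sign}\,\widehat\theta_{ka}$. Given $X$ and the randomisation, these events are independent over $k$. Hence (A.5) has probability at most $E(1-c_1^2)^{n_2}\to0$. ■

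**Proof of Theorem 2.1:**

(1). Let $\mathsf D$ be the invertible matrix with rows $D_1^\top,\dots,D_P^\top$. Riemann sums within each season give, uniformly in $\tau$,

$$Q_\tau=\frac{\mathsf D^\top\mathsf D}P\otimes\int_{-\tau/h}^{(1-\tau)/h}\begin{pmatrix}1&s\\s&s^2\end{pmatrix}\mathcal K(s)\,ds+O\Big(\frac1{Th}\Big).\tag{A.6}$$

The range of integration contains $[0,1]$ or $[-1,0]$, so the eigenvalues of $Q_\tau$ lie in $[c,C]$. Also, $Q_\tau$ is Lipschitz with constant $C/h$. The weights $w_{jt}$ in (2.1) satisfy $\sum_tw_{jt}X_t^\top=\mathscr S_j$. This yields $\sum_tw_{jt}^2\ge c/(Th)$ by the Cauchy–Schwarz inequality, and $\|b\|_\infty\le Ch^2$ by Taylor's theorem.

Thus $V=\sqrt{Th}\,W_h$ is regular. Since $\sqrt{Th}(\widehat m-m-b)=Vu$, Lemma A.2.1 proves part 1. It also gives

$$\|\widehat u-u\|_\infty=O_P\big(h^2+\sqrt{\kappa/(Th)}\big).\tag{A.7}$$

(2). Let $\Pi$ project onto the columns of $\Gamma$. Then $|\Pi_{ik}|\le C/N$. Put $\Sigma_f=T^{-1}\sum_tEf_tf_t^\top$ and $S_0=\Gamma\Sigma_f\Gamma^\top/N$. We have $\|E\varepsilon_t\varepsilon_t^\top\|_{\rm row}\le C\sqrt N$. By (A.7) and Lemma A.2.3, $\|\widehat S-S_0\|_{\rm row}$ is negligible. By symmetry, so is $\|\widehat S-S_0\|_2$.

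Write $S_0=O\Theta O^\top$, where $\Theta$ is diagonal with entries in some fixed $[c_0,C_0]$, and $O$ has orthonormal columns and rows of norm at most $C/\sqrt N$. On the circle in $\mathbb C$ with diameter $[c_0/2,2C_0]$, the resolvent

$$(\zeta I-S_0)^{-1}=\zeta^{-1}(I-\Pi)+O(\zeta I-\Theta)^{-1}O^\top$$

is bounded in $\|\cdot\|_{\rm row}$. By Weyl's inequality, with probability tending to one the eigenvalues of $\widehat S$ above $1/\kappa$ are exactly those inside this circle. Integrating the Neumann series for $(\zeta I-\widehat S)^{-1}$ around it gives

$$\|\widehat\Pi-\Pi\|_{\rm row}\le C\|\widehat S-S_0\|_{\rm row},\tag{A.8}$$

which is negligible.

Put $x=(I-\Pi)u=(I-\Pi)\varepsilon$. Use (2.2), (A.8), part 1 at both bandwidths, and $Th_0^5=1$. Uniformly in the index,

$$\sqrt{Th}(\widetilde m-m)=Vx+\sqrt{h/h_0}\,\big\{\Pi\sqrt{Th_0}\,W_{h_0}u+O_P(1)\big\}+\text{a negligible term}.\tag{A.9}$$

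The term in braces is $O_P(1)$ at each point and $O_P(\sqrt\kappa)$ uniformly. Since $h/h_0=(Th^5)^{1/5}$, the remainder in (A.9) is $o_P(1)$ at each point. It is uniformly $o_P(\kappa^{-1/2})$ if $Th^5\kappa^{10}\to0$.

Since $\|I-\Pi\|_{\rm row}\le C$, the array $x$ inherits the moment, dependence and tail conditions of Assumption 1.3, with $CB$ in place of $B$. Its variance condition follows from ${\rm Var}(\sum_tv_tx_{it})\ge c(1-\Pi_{ii})\sum_tv_t^2$. So Lemma A.2.1 applies to $Vx$.

Finally, each coordinate of $V\Pi\varepsilon$ has variance at most $C\Pi_{ii}\le C/N$. The covariances of $Vx$ and $G^\varepsilon$ thus differ by at most $CN^{-1/2}$. Lemma A.1.2, on the grid used in the proof of Lemma A.2, shows that the corresponding Gaussian fields are at $\rho$-distance $o(1)$. Both assertions follow.

(3). Write $a=(i,j)$. The matrix $\mathsf D^{-1}$ forms the annual contrasts. By (A.6) and the symmetry of $\mathcal K$, the weights of $W_h$ and $W_h^{\mathcal K}$ at an interior point differ by $O((Th)^{-2})$, on $O(Th)$ dates. Hence $\Sigma^u_a(\tau)=P\,\Omega_{aa}\|\mathcal K\|^2+o(1)$. Pass to a subsequence on which $\Omega_{aa}$ tends to its upper limit $\Omega_*$.

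In Lemma A.4, take one bump at $\tau$ and $\theta_1=t_0\Omega_{\cdot a}$. Since $nh^5$ is bounded away from zero, $m^\theta\in\mathcal M$ for a small fixed $t_0>0$. By the data processing inequality, the Kullback–Leibler divergence between the laws of the data under $m^\theta$ and under $m=0$ is at most $t_0^2\Omega_*/2+o(1)$.

Under these two laws, $\sqrt{Th}\,\check m$ converges to $N(t_0\sqrt P\,\Omega_*\int\mathcal K\phi,\ v)$ and $N(0,v)$, respectively. The divergence is lower semicontinuous under weak convergence, so $v\ge P\,\Omega_*(\int\mathcal K\phi)^2$. Now let $\phi$ approach $\mathcal K/\|\mathcal K\|$ in $L^2$. ■

**Proof of Theorem 2.2:**

By (A.7), $\sqrt\ell\,\|\widehat u-u\|_\infty$ is negligible. Lemma A.2.2 gives the first assertion, and hence $\|\widehat G^*\|_\infty=O_P(\sqrt\kappa)$. By (A.8), $\widetilde G^*$ differs negligibly from $V(\widehat x\xi)$, where $\widehat x=(I-\Pi)\widehat u$. Apply Lemma A.2.2 to $x=(I-\Pi)u$, and then the Gaussian comparison at the end of the proof of Theorem 2.1.2. ■

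**Proof of Theorem 2.3:**

(1). Fix a zone and $h\in\mathcal H$. Constants here may depend on $\delta$. By (2.3) and a Riemann sum, the bias of $W_h^Ky$ is at most

$$L\beta(K)h^2+C/(nh)\le L\beta(K)h^2+n^{-1/2}$$

for large $T$. The operator $V=\sqrt{nh}\,W_h^K$ is regular, and all conditions of Lemma A.2 hold by (A.7). The distribution function of $\|Vu\|_\infty$ and its bootstrap version are therefore uniformly close to that of $\|G\|_\infty$. Each candidate band fails with probability at most $\alpha/(3|\mathcal H|)+o(1)$. A union bound proves coverage, whichever candidates are selected.

For the width, let $M=M_T$ in the middle zone and $M=1$ in the end zones. For $v_k=(nh)^{-1/2}K((k/n-\tau)/h)$,

$$\Big|\sum_kv_kv_{k+l}-\|K\|^2\Big|\le\frac{C(1+|l|)}{nh}.$$

Applying Assumption 2.2 separately to $f$ and $\varepsilon$ gives, uniformly in $\tau$,

$${\rm Cov}\,G(\tau)\preceq(1+o(1))\|K\|^2\Omega.$$

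A grid of mesh $h/\kappa$ in the zone has at most $C\kappa M$ points. By Anderson's inequality, Lemma A.5.2 and a union bound, the maximum of $|G|$ on this grid is at most $(1+o_P(1))\|K\|R(M)$. The field $h\,\partial_\tau G$ is of the same form as $G$, with kernel $-K'$. It is uniformly $O_P(\sqrt\kappa)$ by Lemma A.2.1, so passing from the grid to the zone adds $O_P(\kappa^{-1/2})$. Thus

$$\widehat q\le(1+o_P(1))\|K\|R(M)/\sqrt{nh}.$$

Let $h_*=\{R(M)^2/(L^2n)\}^{1/5}$, so that $R(M)/\sqrt{nh_*}=Lh_*^2$. By Lemma A.5.1, for small $\delta$ the set $\mathcal H$ contains a point of $[h_*,(1+\delta)h_*]$. By (2.4), the half-width at this point is at most

$$\{(1+\delta)^2+o_P(1)\}\{\beta(K)+\|K\|\}Lh_*^2\le\{(1+\delta)^3+o_P(1)\}A_{\mathbb D}Lh_*^2.$$

Here $A_{\mathbb D}Lh_*^2$ equals $r$ or $r_+$, according to the zone, and $(1+\delta)^3<1+4\delta$ for $\delta\le1/4$.

(2). Apply Lemma A.6 to $\widehat\theta=Y$. With Gaussian concentration, it gives $R(M)\ge(1-o(1))R_0(M)$. Together with Lemma A.5.4, this shows that $R(M)\sim R_0(M)$ when $M=1$ or $T^c\le M\le T$.

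For an interval $\mathcal I$, take $\mathbb D=\mathbb R$ and $M=\lfloor T^{1/5}/\kappa\rfloor$. Then $R(M)\sim R(M_T)$ by Lemma A.5.3. For an endpoint, take $\mathbb D=[0,\infty)$ and $M=1$.

Choose $\phi$ as in the definition of $A_{\mathbb D}$, with $\phi(0)\ge(1-\delta)A_{\mathbb D}$. We may assume $\int_{\mathbb D}\phi^2=1$, after replacing $\phi$ by $s^2\phi(\cdot/s)$ for some $s\ge1$. For a radius $\varrho$ of order $\sqrt\kappa$, put $h=\{\varrho^2/(L^2n)\}^{1/5}$. Since $Mh\to0$, in the interval case the $M$ bumps of Lemma A.4 fit disjointly in $\mathcal I$. For large $T$, we have $m^\theta\in\mathcal M$ whenever $\|\theta\|_\infty\le\varrho$, and

$$m^\theta_a(\tau^{(k)})=\frac{\theta_{ka}}\varrho\,\phi(0)L^{1/5}\Big(\frac{\varrho^2}n\Big)^{2/5}.\tag{A.10}$$

By Lemma A.4 and (A.10), every estimator of $m$ yields a randomised estimator of $\theta$ in (A.1). Take $\varrho=R_0(M)$ and the prior of Lemma A.6. This prior puts mass $1-o(1)$ on $\mathcal M$. Under it, uniformly over estimators, the probability of an error at most

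$$(1-3\delta)(1-\delta)A_{\mathbb D}L^{1/5}\{R_0(M)^2/n\}^{2/5}$$

tends to zero. The infimum over $\mathcal M$ is at most the average under the prior conditioned on $\mathcal M$. Since $\delta$ is arbitrary, part 2 follows.

(3). Use the same construction, with independent $\theta_k\sim N(0,4\Omega)$ and $\varrho=2(1+\delta)R(M)$. By concentration, $\Pr(\|\theta\|_\infty\le\varrho)\to1$. Given $Y$, the $\theta_k$ are independent and Gaussian, with covariance $(4/5+o(1))\Omega$. Anderson's inequality and concentration give

$$\sup_{\widehat\theta}\Pr\Big(\|\widehat\theta-\theta\|_\infty\le(1-\delta)\frac2{\sqrt5}R(M)\Big)\to0.$$

By (A.10), the corresponding bound for $m$ is at least

$$\frac{(1-\delta)^2}{(1+\delta)^{1/5}}\cdot\frac{2^{4/5}}{\sqrt5}\,A_{\mathbb D}L^{1/5}\Big(\frac{R(M)^2}n\Big)^{2/5}.$$

Since $\delta$ is arbitrary, the proof is complete. ■

**Proof of Corollary 2.1:**

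For $M=1$, feasibility forces $s=0$. Thus $R_0(1)$ does not depend on $\Gamma$, and $r_+\sim r_+^0$.

For $M=M_T$, the assumptions imply that $R_0(M)$ is asymptotic to the maximum of $\lambda s+\sigma z$ subject to $s^2\le2\log M$ and $s^2+z^2\le2\log(NM)$. Without the first constraint, the maximiser is proportional to $(\lambda,\sigma)$, and the maximum is $\{2(\lambda^2+\sigma^2)\log(NM)\}^{1/2}$. This maximiser satisfies the first constraint exactly when $\lambda^2\log N\le\sigma^2\log M$. Otherwise both constraints bind, and the maximum is $\lambda\sqrt{2\log M}+\sigma\sqrt{2\log N}$.

When $\Gamma=0$, the value is $\sigma\sqrt{2\log(NM)}$. Raising the ratio to the power $4/5$ gives the stated formula. It exceeds one for every finite $\nu$, is continuous in $\nu$, and tends to one as $\nu\to\infty$. ■
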